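\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\kk}{\mathbf k}
\newcommand{\err}{\mathcal E_\Pi}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Reduction from Kernel Densities\\
to Bitsums under Shuffled Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of estimating the kernel density of a dataset whose points are held by different users, under shuffled differential privacy. \citet{wagner2025} reduced this problem to the private summation of bits.

We give a short proof of that theorem, for the same protocol and under the same hypotheses. Accuracy follows from the first two moments of a single random variable. Privacy follows from coupling the bits of one user and applying the advanced composition theorem once. The proof also halves the error bound, improves the dependence of the privacy loss on sparsity, and accounts for the replacement of a user's point, where the original argument considers only its omission.
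\end{abstract}

\section{Introduction}\label{sec:intro}
Many learning tasks depend on data that its owners are unwilling to reveal. Differential privacy (DP) \citep{dwork2006} limits what a computation can disclose about any one of them. In the \emph{shuffled} model of DP \citep{bittau2017,cheu2019,erlingsson2019}, the users need only trust a service that permutes their messages, yet some basic tasks can be solved about as accurately as by a curator who sees all the data. The best understood of these tasks is binary summation, or \emph{bitsum}.

\citet{wagner2025} showed that bitsums suffice for kernel density estimation (KDE), and used this to learn private classifiers. In that protocol, each user computes $I$ random feature vectors of her point, each with at most $S$ non-zero entries. She rounds every entry to a bit, and the bits are summed by independent instances of a bitsum protocol. The main theorem of that paper, Theorem~3.2, bounds the error and the privacy loss of the resulting density estimate.

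Most of the original proof concerns accuracy. It separates the error of the rounded features from the error of the bitsums, and bounds each through its own expansion over the repetitions, supported by three auxiliary claims. Privacy is then derived by two layers of composition, within each repetition and across repetitions.

\medskip\noindent\textbf{Our results.}
We prove the theorem in full from two observations.
\begin{itemize}
\item The estimate is an average of $I$ i.i.d.\ variables, so it is enough to know the mean and second moment of one of them. Both can be read off after conditioning on the bits. There is no need to measure the error of the rounded features separately: all that matters is that rounding is unbiased and that a sum of $n$ bits lies in $[0,n]$.
\item Executions on neighboring datasets can be coupled so that at most $IS$ bitsum instances receive different inputs. One application of advanced composition then gives privacy.
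\end{itemize}
The only external result we use is the advanced composition theorem, on which the original proof also relies. The resulting bounds, stated in Theorem~\ref{thm:main}, are somewhat stronger than the original ones.

\section{Background and Preliminaries}\label{sec:prelim}
\subsection{Shuffled DP}
Two random variables $V,V'$ are \emph{$(\varepsilon,\delta)$-close} if, for every event $T$,
\begin{equation}\label{eq:dp}
 \Pr[V\in T]\le e^\varepsilon\Pr[V'\in T]+\delta,
\end{equation}
and the same holds with $V,V'$ exchanged. Closeness is preserved by \emph{post-processing}, that is, by applying the same randomized map to both variables.

A dataset $X=(x_1,\ldots,x_n)$ has one entry per user. Its \emph{neighbors} are obtained by replacing one entry. In a shuffled protocol, every user turns her entry into messages with a \emph{randomizer}, a \emph{shuffler} puts all messages in uniformly random order, and an \emph{analyzer} processes the result. The \emph{view} consists of the shuffled messages and all public randomness. The protocol is \emph{$(\varepsilon,\delta)$-DP} if its views on any two neighboring datasets are $(\varepsilon,\delta)$-close. Since the view is everything that the analyzer receives, this is privacy in the \emph{communication-threat model} of \citet{wagner2025}.

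\begin{fact}[advanced composition; \citealp{dwork2010}; \citealp{dwork2014}, Theorem~3.20]\label{fact:comp}
Let $(V_1,\ldots,V_m)$ and $(V'_1,\ldots,V'_m)$ each have independent entries, with $V_t,V'_t$ being $(\varepsilon_0,\delta_0)$-close for every $t$. For every $\delta'\in(0,1)$, the two tuples are $(\varepsilon,m\delta_0+\delta')$-close, where
$\varepsilon=m\varepsilon_0(e^{\varepsilon_0}-1)+\varepsilon_0\sqrt{2m\ln(1/\delta')}$.
\end{fact}

\subsection{Bitsum Protocols}
A bitsum protocol $\Pi$ is a shuffled protocol that takes one bit from each of the $n$ users and outputs an estimate $\widetilde B$ of their sum $B$. It is \emph{unbiased with RMSE $\err$} if $\E\widetilde B=B$ and $\Var(\widetilde B)\le\err^2$ on every input. See \citet{cheu2019} and \citet{ghazi2020} for constructions. In the reduction, $\Pi$ is arbitrary.

\subsection{Private Kernel Density Estimation}
For a kernel $\kk:\R^d\times\R^d\to\R$ and a dataset $X\in(\R^d)^n$, write $KDE_X(y)=\frac1n\sum_{u=1}^n\kk(x_u,y)$. The reduction applies to kernels that can be approximated by bounded, sparse random features.

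\begin{definition}[\citealp{wagner2023}]\label{def:lsq}
A distribution $\mathcal Q$ on pairs of maps $f,g:\R^d\to[-R,R]^Q$ is a \emph{$\beta$-approximate $(Q,R,S)$-locality sensitive quantization (LSQ) family} for $\kk$ if, for all $x,y\in\R^d$, neither $f(x)$ nor $g(y)$ has more than $S$ non-zero entries, and
\[ \bigl|\E_{(f,g)\sim\mathcal Q}[f(x)^Tg(y)]-\kk(x,y)\bigr|\le\beta. \]
\end{definition}
We take $S$ to be an integer no larger than $Q$. This loses nothing, since replacing $S$ by $\min(\lfloor S\rfloor,Q)$ preserves the definition and can only improve the bounds below.

\subsection{Additional Related Work}
The protocol and the theorem are due to \citet{wagner2025}, building on the central DP mechanism of \citet{wagner2023}. We know of no earlier proof of the theorem other than the original.

The general techniques in our proof are known. The accuracy argument is the textbook bias--variance decomposition; see \citet{suresh2017} for a mean squared error analysis of one-bit rounding in distributed mean estimation. \citet{cheu2019} reduced real summation to bitsums by rounding and composition, and observed that sharing one shuffler among several protocols is post-processing (their Lemma~3.6). Proving privacy by coupling random inputs is also a familiar method \citep{song2017,balle2018,kawamoto2019}. Sparse vectors have been summed coordinatewise in the shuffled model by \citet[Appendix~E]{ghazi2021}, who treat $1$-sparse vectors with half the privacy budget per coordinate, and by \citet{dong2024}, whose budget per coordinate scales with the inverse square root of the sparsity. We have not found elsewhere the particular coupling of Appendix~\ref{sec:privacy}, which avoids such a halving.

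\section{Shuffled DP KDE from Bitsum Protocols}\label{sec:main}
We recall the error measure and the protocol, and then state the theorem.

\begin{definition}[\citealp{wagner2025}]
A \emph{shuffled DP KDE protocol} is a DP shuffled protocol whose analyzer outputs a function $\widetilde K:\R^d\to\R$. Its \emph{supRMSE} on a dataset $X$ is
$\sup_{y\in\R^d}\bigl(\E[(\widetilde K(y)-KDE_X(y))^2]\bigr)^{1/2}$.
\end{definition}
As in that paper, the \emph{bit-width} is the precision of the values that the users submit for summation. The tags that identify bitsum instances are counted separately, as communication.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1} \citep{wagner2025}. Parameters: a bitsum protocol $\Pi$, an LSQ family $\mathcal Q$, an integer $I>0$.

\smallskip
\textbf{Initialization.} Draw $(f_1,g_1),\ldots,(f_I,g_I)$ independently from $\mathcal Q$ and publish them. Set up an independent instance $\Pi_{ij}$ of $\Pi$ for each $(i,j)\in[I]\times[Q]$.

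\smallskip
\textbf{Randomizer.} Independently for each $(i,j)$, user $u$ draws
\[ b^{(u)}_{ij}\sim\mathrm{Bernoulli}\Bigl(\frac12+\frac{f_i(x_u)_j}{2R}\Bigr), \]
applies the randomizer of $\Pi_{ij}$ to this bit, and sends the messages to the shuffler with the tag $(i,j)$.

\smallskip
\textbf{Analyzer.} Apply the analyzer of $\Pi_{ij}$ to the messages tagged $(i,j)$, obtaining $\widetilde B_{ij}$. Publish $\widetilde F_{ij}=(2\widetilde B_{ij}-n)R$.

\smallskip
\textbf{Query.} Given $y$, return $\widetilde K(y)=\frac1{nI}\sum_{i=1}^I\sum_{j=1}^Q\widetilde F_{ij}\,g_i(y)_j$.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
Run Algorithm~1 with a $\beta$-approximate $(Q,R,S)$-LSQ family for $\kk$, an unbiased $(\varepsilon_0,\delta_0)$-DP bitsum protocol with RMSE $\err$, and any integer $I>0$. The resulting protocol has the optimal bit-width $1$, and on every dataset,
\begin{equation}\label{eq:acc}
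 \mathrm{supRMSE}\le\sqrt{\beta^2+I^{-1}R^4S\bigl(S+4(\err/n)^2\bigr)}.
\end{equation}
For every $\delta'\in(0,1)$, it is $(\varepsilon,\delta)$-DP in the communication-threat model, with
\begin{equation}\label{eq:priv}
 \varepsilon=IS\varepsilon_0(e^{\varepsilon_0}-1)+\varepsilon_0\sqrt{2IS\ln(1/\delta')},
 \qquad \delta=IS\delta_0+\delta'.
\end{equation}
\end{theorem}

This implies Theorem~3.2 of \citet{wagner2025}, which has the same hypotheses, bit-width and $\delta$ (for $\delta'\ge1$ privacy is vacuous). Its bounds on the supRMSE and on $\varepsilon$ are, respectively,
\[
 \sqrt{4\beta^2+16I^{-1}R^4S\bigl(S+(\err/n)^2\bigr)}
 \qquad\text{and}\qquad
 IS\varepsilon_0(e^{\varepsilon_0S}-1)+\varepsilon_0S\sqrt{2I\ln(1/\delta')}.
\]
Comparing term by term, the first is at least twice the bound in \eqref{eq:acc}, and the second is at least the $\varepsilon$ in \eqref{eq:priv}. The consequences drawn in that paper for Gaussian KDE and for classification therefore follow as before.

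The complete proof is in Appendix~\ref{sec:mainproof}. Its coupling step has no counterpart in the original, so we explain its role. The original privacy argument \citep[Appendix~A.1.6]{wagner2025} counts the instances affected by \emph{omitting} a user's input, which is at most $S$ per repetition. Neighbors, however, are defined there as they are here, by \emph{replacing} an input. The supports of $f_i(x)$ and $f_i(x')$ can be disjoint, so up to $2S$ instances per repetition can receive differently distributed bits. The coupling recovers this factor of two, using the fact that a zero feature is rounded to a fair coin. When $Q=S$, as for the random Fourier features used for the Gaussian kernel, the issue does not arise and any coupling will do.

\section{Conclusion}
Once the rounded bits are fixed, Algorithm~1 is a collection of independent bitsum instances on deterministic inputs, and both of its guarantees follow quickly from those of one instance. Appendix~\ref{sec:variants} shows that \eqref{eq:acc} can hold with equality, so a better error bound for this protocol would need further assumptions on the features or on the bitsum protocol.

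\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
The users submit only single bits for summation, so the bit-width is $1$, the least possible. It remains to prove \eqref{eq:acc} and \eqref{eq:priv}.

\subsubsection{Accuracy}\label{sec:accuracy}
Fix $X$ and $y$. The estimate $\widetilde K(y)$ is the average of $I$ independent copies of $W=\sum_j(\widetilde F_j/n)\,g(y)_j$, where we drop the repetition index $i$. Let $\mathcal G$ consist of $(f,g)$ and the bits $b_j^{(u)}$. Given $\mathcal G$, the variables $\widetilde F_j/n$ are independent, with variances at most $4R^2(\err/n)^2$ and means
\[ \frac1n\sum_{u=1}^n\bigl(2b_j^{(u)}-1\bigr)R\ \in\ [-R,R]. \]
At most $S$ coefficients $g(y)_j$ are non-zero, and each has magnitude at most $R$. Hence
\[ \E[W^2\mid\mathcal G]=\E[W\mid\mathcal G]^2+\Var(W\mid\mathcal G)\le(SR^2)^2+4SR^4(\err/n)^2. \]
Given only $(f,g)$, the mean of $(2b_j^{(u)}-1)R$ is $f(x_u)_j$. Thus $\E W=\frac1n\sum_u\E[f(x_u)^Tg(y)]$, which is within $\beta$ of $KDE_X(y)$. As $\Var(W)\le\E[W^2]$, we obtain \eqref{eq:acc}:
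\[
 \E\bigl[(\widetilde K(y)-KDE_X(y))^2\bigr]
 =\bigl(\E W-KDE_X(y)\bigr)^2+\frac{\Var(W)}I
 \le\beta^2+\frac{R^4S\bigl(S+4(\err/n)^2\bigr)}I.
\]

\subsubsection{Privacy}\label{sec:privacy}
Fix two neighboring datasets and the public pairs $(f_i,g_i)$. Let $b,b'\in\{0,1\}^{[I]\times[Q]}$ be the bit vectors, in the two executions, of the user whose point is replaced. Each vector has independent entries, and a zero feature yields a fair bit. So there are index sets $A,A'$, padded to size exactly $IS$, such that $b$ is fair outside $A$ and $b'$ is fair outside $A'$.

\medskip\noindent\textbf{Coupling.}
Match $A\setminus A'$ with the equally large set $A'\setminus A$. Sample the matched pairs and the remaining indices independently of one another, as follows.
\begin{itemize}
\item For $t\notin A\cup A'$, let $b_t=b'_t$ be one fair bit.
\item For $t\in A\cap A'$, draw $b_t$ and $b'_t$ from their own distributions.
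\item For $s\in A\setminus A'$ matched to $t\in A'\setminus A$, draw $b_s$ and $b'_t$ from their own distributions. With a fresh fair bit $c$, set $b'_s=b_s\oplus c$ and $b_t=b'_t\oplus c\oplus1$.
\end{itemize}
In the last case, $c$ makes $b_t$ fair and independent of $b_s$, and makes $b'_s$ fair and independent of $b'_t$. Hence $b$ and $b'$ each have the correct distribution. They disagree at exactly one index of each matched pair, and therefore at no more than $|A\cap A'|+|A\setminus A'|=IS$ indices in all. Give every other user the same bits in both executions.

\medskip\noindent\textbf{Composition.}
Condition on all the bits, and choose $IS$ instances that include those where $b$ and $b'$ disagree. Consider the views these instances would have with separate shufflers. They are independent, and each is $(\varepsilon_0,\delta_0)$-close in the two executions, since its input changes in at most one bit. By Fact~\ref{fact:comp} with $m=IS$, the two tuples of views are $(\varepsilon,\delta)$-close, with the parameters in \eqref{eq:priv}.

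The view of Algorithm~1 is the same post-processing of this tuple in both executions: run the other instances on their common inputs, tag and shuffle all messages together, and append the public randomness. So \eqref{eq:dp} holds for the two views conditionally on the bits and the public pairs. Averaging it over both completes the proof. \qed

\subsection{Variants and Tightness}\label{sec:variants}
\noindent\textbf{Pure DP.}
If $\delta_0=0$, then instead of applying Fact~\ref{fact:comp} we may multiply the likelihood ratios of the $IS$ views, each of which is at most $e^{\varepsilon_0}$. This gives $(IS\varepsilon_0,0)$-DP, the pure DP variant stated by \citet[Appendix~A.1.7]{wagner2025}.

\medskip\noindent\textbf{Equality in \eqref{eq:acc}.}
Suppose $\Pi$ has variance exactly $\err^2$ on every input, as debiased randomized response does. Let $v\in\{0,1\}^Q$ have $S$ ones, and let $\xi$ be a uniform sign. The constant maps $f\equiv\xi Rv$ and $g\equiv Rv$ form a $\beta$-approximate $(Q,R,S)$-LSQ family for the constant kernel $\kk\equiv\beta$. On the support of $v$, every user's bits equal $(1+\xi)/2$. In the notation of Appendix~\ref{sec:accuracy}, it follows that
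\[ \E[W\mid\mathcal G]=\xi SR^2,\qquad \Var(W\mid\mathcal G)=4SR^4(\err/n)^2,\qquad \E W=0. \]
Since $KDE_X(y)=\beta$, every inequality in that proof is an equality.

\end{document}
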